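# Adaptation on the Space of Finite Signed Measures by Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**—Giné and Nickl constructed a kernel estimator of a probability measure on $\mathbb R$ that is efficient in the bounded Lipschitz metric and also rate-adaptive in total variation loss. We give a short proof of their theorem, for the same estimator and under the same hypotheses. The bounded Lipschitz constraint in the selection rule is dominated by the $L^1$-norm of a second kernel estimator, after which Chebyshev's inequality suffices. No exponential inequality, entropy bound or chaining argument is needed.

**Key words:** kernel density estimator, Lepski's method, total variation loss, bounded Lipschitz metric, Chebyshev's inequality.

**Mathematics Subject Classification:** primary 62G07; secondary 60F05.

## 1. INTRODUCTION

The distance between two finite signed Borel measures $\mu,\nu$ on $\mathbb R$ can be measured in a strong sense, by the total variation norm $\|\mu-\nu\|_{TV}=|\mu-\nu|(\mathbb R)$, or in a weak sense, by the bounded Lipschitz metric

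$$\beta(\mu,\nu)=\sup_{f\in\mathcal F_{BL}}\Big|\int f\,d(\mu-\nu)\Big|,\qquad \mathcal F_{BL}=\Big\{f:\ \|f\|_\infty+\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|}\le1\Big\}.\tag{1}$$

Suppose that a law $P$ is to be estimated from an i.i.d. sample $X_1,\dots,X_n$. If $P$ has a moment of order greater than one, the empirical measure $P_n=n^{-1}\sum_j\delta_{X_j}$ obeys the central limit theorem uniformly over $\mathcal F_{BL}$ (Giné and Zinn [9]) and is efficient for $\beta$. It stays at total variation distance 2 from any absolutely continuous $P$, however, so the strong loss calls for smoothing. Giné and Nickl [7] proved that a kernel estimator with a data-driven bandwidth is optimal for both losses at once. It has the same limit law as $P_n$, and it attains the minimax $L^1$-rate for densities of unknown smoothness. In particular, it has the plug-in property of Bickel and Ritov [1].

The proof in [7] rests on two exponential bounds, both derived from Talagrand's inequality. The harder one concerns $\beta(P_n*K_h,P_n)$, where $K$ is the kernel and $h$ the bandwidth. It also requires the bracketing entropy of $\mathcal F_{BL}$ on the whole line, a bracketing maximal inequality and a separate analysis of the bias. The purpose of this note is to prove the theorem without these tools, by means of two observations.

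The first is that, with $Q$ the integrated tail of $K$,

$$\beta(P_n*K_h,P_n)\le h\,\|P_n*Q_h\|_1.\tag{2}$$

The function $P_n*Q_h$ is a kernel estimator of zero, so the ordinary $L^1$ bias and variance bounds, which are needed for $K$ anyway, control the weak metric as well. The second is that Chebyshev's inequality then bounds the probability of failure at an undersmoothing bandwidth $h$ by a multiple of $h(\log n)^2$. On a geometric grid of bandwidths, this is small enough.

The estimator is that of [7], which builds on Lepski [11] and on Giné and Nickl [8]. Other bandwidth selectors for $L^1$-loss are studied in Devroye and Lugosi [4] and Goldenshluger and Lepski [10]. Sriperumbudur [14] treats the problem of [7] with balls of reproducing kernel Hilbert spaces in place of $\mathcal F_{BL}$. We know of no earlier proof of the theorem besides the original one. The individual inequalities used below are classical, and their sources are given in Remark 3. What is contributed here is the reduction of the theorem to them.

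## 2. ADAPTATION BY SECOND MOMENTS

### 2.1. Basic Setup

Integrals without limits are over $\mathbb R$, and $\mu f=\int f\,d\mu$. We write $\ell^\infty(\mathcal F_{BL})$ for the space of bounded functions on $\mathcal F_{BL}$ with the supremum norm, $\rightsquigarrow$ for convergence in law in this space, and $G_P$ for the tight $P$-Brownian bridge indexed by $\mathcal F_{BL}$. For an integer $t\ge1$, the space $\mathcal W_1^t(\mathbb R)$ consists of the functions $p$ such that $p,Dp,\dots,D^tp$ are integrable. Weak derivatives are allowed.

For $J\in\mathcal L^1(\mathbb R)$ put $J_h(x)=h^{-1}J(x/h)$ and $\mu*J_h(y)=\int J_h(y-x)\,d\mu(x)$. A *kernel of order $r$* is a symmetric integrable function $K$ with

$$\int K=1,\qquad \int u^jK(u)\,du=0\quad(0<j<r),\qquad \int|u|^r|K(u)|\,du<\infty .$$

The kernel density estimator is $p_n^K(h)=P_n*K_h$, and $P_n^K(h)$ is the signed measure with this density. We set $P_n^K(0)=P_n$ and $\sigma(h)=(nh)^{-1/2}$.

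For $\gamma>1/2$ let $\|J\|_{2,\gamma}^2=\int J^2(u)(1+|u|)^{2\gamma}du$. Then, for $x\in\mathbb R$ and $0<h\le1$,

$$\|J\|_1^2\le\frac{2}{2\gamma-1}\|J\|_{2,\gamma}^2,\qquad \|J_h(\cdot-x)\|_{2,\gamma}^2\le\frac{(1+|x|)^{2\gamma}}{h}\|J\|_{2,\gamma}^2.\tag{3}$$

The first bound is the Cauchy–Schwarz inequality, and the second follows from $1+|x+hu|\le(1+|x|)(1+|u|)$.

### 2.2. The Main Theorem

We recall the construction of [7]. Given $\gamma>1/2$ and $H<\infty$, let $\mathcal P(\gamma,H)$ be the set of laws $P$ with $\int(1+|x|)^{2\gamma}dP(x)\le H$, and put

$$L^2=\frac{2H}{2\gamma-1}\|K\|_{2,\gamma}^2,\qquad M=17L^2.$$

Fix $\rho>1$ and let $\mathcal H$ be the set of those numbers $\rho^{-k}$, $k=0,1,\dots$, that exceed $(\log n)^2/n$. We take $n$ so large that $\mathcal H$ has at least two elements. The smallest one, $h_{\min}$, satisfies

$$(\log n)^2/n<h_{\min}\le\rho(\log n)^2/n.\tag{4}$$

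Call $h\in\mathcal H$ *admissible* if

$$\beta(P_n^K(h),P_n)\le\frac1{\sqrt n\log n}\tag{5}$$

and

$$\|p_n^K(h)-p_n^K(g)\|_1\le\sqrt M\,\sigma(g)\quad\text{for all }g\in\mathcal H,\ g<h.\tag{6}$$

If $h_{\min}$ is not admissible, let $\hat h_n=0$. If $h_{\min}$ is admissible but $\rho h_{\min}$ is not, let $\hat h_n=h_{\min}$. If both are admissible, let $\hat h_n$ be the largest admissible bandwidth. The left sides of (5) and (6) are continuous functions of the sample, so $\hat h_n$ is measurable.

**Theorem 1** (Giné and Nickl [7]). *Let $P\in\mathcal P(\gamma,H)$, where $\gamma>1/2$ and $H<\infty$. Let $T\ge0$ be an integer and $K$ a kernel of order $T+1$ with $\|K\|_{2,\gamma}<\infty$. Then*

$$\sqrt n\,\big(P_n^K(\hat h_n)-P\big)\rightsquigarrow G_P\quad\text{in }\ell^\infty(\mathcal F_{BL}),\tag{7}$$

*and hence $\beta(P_n^K(\hat h_n),P)=O_P(n^{-1/2})$. There is $n_0=n_0(K,\rho)$ such that, for $n\ge n_0$ and every sample, $P_n^K(\hat h_n)$ has a density $p_n^K(\hat h_n)$. If $P$ has a density $p_0$, then*

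$$E\|p_n^K(\hat h_n)-p_0\|_1\to0,\tag{8}$$

*and if $p_0\in\mathcal W_1^t(\mathbb R)$ for an integer $0<t\le T$, then*

$$E\|p_n^K(\hat h_n)-p_0\|_1=O\big(n^{-t/(2t+1)}\big).\tag{9}$$

**Remark 1.** (Comparison with the Original Statement.) Theorem 1 of [7] asserts that the density exists eventually almost surely, and it states (8) and (9) in probability. Both follow from the form above. The two exponential inequalities of [7], which have their own interest but are not part of the theorem, are neither used nor reproved here.

**Remark 2.** (Uniformity.) The uniformity noted in Remark 2 of [7] is retained. Within $\mathcal P(\gamma,H)$, our bound in (9) depends on $p_0$ only through an upper bound for $\|D^tp_0\|_1$, and our bound in (8) tends to zero uniformly on precompact subsets of $\mathcal L^1(\mathbb R)$. Since $\hat h_n$ satisfies (5) for every sample, (7) is uniform in $P$ whenever the central limit theorem for $P_n$ is.

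**Remark 3.** (Sources of the Ingredients.) Parts (a) and (b) of Lemma 1 below are the standard bounds, also used in [7]; for (a), see Giné and Mason [6]. Part (c) is due to Devroye [3] for nonnegative kernels, and we prove it by the martingale argument of Yurinskii [16]. The function $Q$ is, up to sign, a first-order associated kernel in the sense of Bretagnolle and Huber [2]. Inequality (2) is an instance of the familiar bound for $\beta$ by the $L^1$-distance between distribution functions. Integrated kernel estimators are used in a related way for Wasserstein deconvolution; see Scricciolo [13] and the references there. The idea in the Appendix, of obtaining a Donsker class from a Hilbert space structure, goes back at least to Giné [5]; see also Marcus [12].

### 2.3. Proof of Theorem 1

The proof uses two elementary lemmas, which are stated and proved after it.

**(I)** *Proof of* (7) *and existence of the density.* The bandwidth $\hat h_n$ is either zero or admissible, so $\sqrt n\,\beta(P_n^K(\hat h_n),P_n)\le1/\log n$ always. Thus (7) follows from $\sqrt n(P_n-P)\rightsquigarrow G_P$. This is known from [9], and a direct proof is given in the Appendix.

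For $h=h_{\min}$ condition (6) is empty. By Lemma 2 and (4),

$$\beta(P_n^K(h_{\min}),P_n)\le\rho\|Q\|_1(\log n)^2/n,$$

so (5) holds for all $n\ge n_0(K,\rho)$. For such $n$, which are the only ones considered from now on, we have $\hat h_n\ge h_{\min}$ and the density exists.

**(II)** *Proof of* (8). Write $\Delta(h)=\|p_n^K(h)-p_0\|_1$. Since $\hat h_n$ satisfies (6),

$$\Delta(\hat h_n)\le\sqrt M\,\sigma(h)+\Delta(h)\quad\text{for all }h\in\mathcal H,\ h\le\hat h_n.\tag{10}$$

Take $h=h_{\min}$. By (4) and Lemma 1(a),

$$E\Delta(\hat h_n)\le\frac{\sqrt M+L}{\log n}+\int|K(u)|\,\|p_0(\cdot-h_{\min}u)-p_0\|_1\,du .$$

This tends to zero, by continuity of translation in $\mathcal L^1(\mathbb R)$ and dominated convergence.

**(III)** *A bound for a single bandwidth.* Now let $p_0\in\mathcal W_1^t(\mathbb R)$ with $1\le t\le T$ and $\|D^tp_0\|_1\le R$, where $R>0$. Constants denoted by $C$ depend only on $K,\rho,\gamma,H,t$ and $R$. Put $B=(R/t!)\int|u|^t|K(u)|\,du$ and

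$$h_*=\max\{h\in\mathcal H:\ Bh^t\le L\sigma(h)\}.$$

For large $n$ this is well defined and lies within a factor $\rho$ of $(L^2/(B^2n))^{1/(2t+1)}$. Hence $\sigma(h_*)\le Cn^{-t/(2t+1)}$.

Call $h\in\mathcal H$ *good* if it satisfies (5) and $\Delta(h)\le\frac12\sqrt M\sigma(h)$, and *bad* otherwise. We claim that

$$\Pr(h\text{ is bad})\le Ch(\log n)^2\quad\text{for all }h\in\mathcal H,\ h\le h_*.\tag{11}$$

For such $h$, parts (a) and (b) of Lemma 1 give $E\Delta(h)\le L\sigma(h)+Bh^t\le2L\sigma(h)$. Since $\frac12\sqrt M>2L+L/20$, Chebyshev's inequality and part (c) yield

$$\Pr\Big(\Delta(h)>\tfrac12\sqrt M\sigma(h)\Big)\le\frac{4\|K\|_1^2/n}{(L/20)^2\sigma^2(h)}=Ch.$$

Next, by Lemma 2, parts (a) and (b) of Lemma 1 also apply to $J=Q$, with $\min(\gamma,1)$ in place of $\gamma$ and with $\int Q=0$. Therefore

$$\begin{aligned}E\beta^2(P_n^K(h),P_n)&\le2h^2\Big(E\|(P_n-P)*Q_h\|_1^2+\|p_0*Q_h\|_1^2\Big)\\&\le Ch^2\big(\sigma^2(h)+h^{2t}\big)\le Ch^2\sigma^2(h)=Ch/n.\end{aligned}$$

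By Markov's inequality, (5) fails with probability at most $Ch(\log n)^2$. This proves (11).

**(IV)** *Proof of* (9). Let $h\in\mathcal H$ and suppose that all grid points up to and including $h$ are good. By the triangle inequality and the monotonicity of $\sigma$, they are all admissible. Hence $\hat h_n\ge h$, and (10) gives

$$\Delta(\hat h_n)\le\tfrac32\sqrt M\,\sigma(h).\tag{12}$$

If no grid point in $[h_{\min},h_*]$ is bad, we use (12) with $h=h_*$. Otherwise let $g$ be the smallest bad one. If $g>h_{\min}$ we use (12) with $h=g/\rho$, and if $g=h_{\min}$ we use the trivial bound $\Delta(\hat h_n)\le\|K\|_1+1$. By (11),

$$E\Delta(\hat h_n)\le C\sigma(h_*)+C(\log n)^2\Big(h_{\min}+\sum_{g\in\mathcal H}g\,\sigma(g)\Big)\le Cn^{-t/(2t+1)}+\frac{C(\log n)^2}{\sqrt n},$$

where we used (4) and the fact that the terms $g\sigma(g)=\sqrt{g/n}$ form a geometric sequence. As $t/(2t+1)<1/2$, this proves (9). □

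It remains to prove the two lemmas.

**Lemma 1.** *Let $J\in\mathcal L^1(\mathbb R)$ and $0<h\le1$.*

(a) *If $\gamma>1/2$, $P\in\mathcal P(\gamma,H)$ and $\|J\|_{2,\gamma}<\infty$, then*

$$E\|(P_n-P)*J_h\|_1^2\le\frac{2H}{2\gamma-1}\|J\|_{2,\gamma}^2\,\sigma^2(h).$$

(b) *If $p\in\mathcal W_1^t(\mathbb R)$, $\int|u|^t|J(u)|\,du<\infty$ and $\int u^jJ(u)\,du=0$ for $0<j<t$, then*

$$\Big\|p*J_h-p\int J\Big\|_1\le\frac{h^t}{t!}\,\|D^tp\|_1\int|u|^t|J(u)|\,du.$$

(c) *For every $p\in\mathcal L^1(\mathbb R)$, the variance of $Z=\|P_n*J_h-p\|_1$ is at most $4\|J\|_1^2/n$.*

*Proof.* (a) For almost every $y$, the variable $(P_n-P)*J_h(y)$ is an average of $n$ centered i.i.d. variables, so its second moment is at most $n^{-1}EJ_h^2(y-X_1)$. Integrating against $(1+|y|)^{2\gamma}$ and using the second bound in (3), we get

$$E\|(P_n-P)*J_h\|_{2,\gamma}^2\le\frac1nE\|J_h(\cdot-X_1)\|_{2,\gamma}^2\le\frac{H}{nh}\|J\|_{2,\gamma}^2.$$

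Now apply the first bound in (3).

(b) By Taylor's formula and the vanishing moments of $J$,

$$\int\big(p(y-hu)-p(y)\big)J(u)\,du=\int\frac{(-hu)^t}{(t-1)!}J(u)\int_0^1(1-s)^{t-1}D^tp(y-shu)\,ds\,du.$$

Take absolute values and integrate in $y$.

(c) Changing one observation changes $Z$ by at most $2\|J\|_1/n$. By independence, the same number bounds each of the $n$ martingale differences $E(Z\mid X_1,\dots,X_j)-E(Z\mid X_1,\dots,X_{j-1})$ in absolute value. These are orthogonal and sum to $Z-EZ$. □

**Lemma 2.** *Let $K$ be a kernel of order $T+1$, and define*

$$Q(v)=\int_v^\infty K(u)\,du\quad(v\ge0),\qquad Q(v)=-\int_{-\infty}^vK(u)\,du\quad(v<0).$$

*Then $\int(1+|v|)^T|Q(v)|\,dv<\infty$, and $\int v^jQ(v)\,dv=0$ for $0\le j<T$. If $T\ge1$, then $\|Q\|_{2,1}<\infty$. Moreover, for all $h>0$,*

$$\beta(P_n^K(h),P_n)\le h\|P_n*Q_h\|_1\le h\|Q\|_1.$$

*Proof.* By Tonelli's theorem,

$$\int(1+|v|)^T|Q(v)|\,dv\le\int|u|(1+|u|)^T|K(u)|\,du<\infty.$$

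Let $\varphi$ be locally Lipschitz with $|\varphi'(v)|$ bounded almost everywhere by a multiple of $(1+|v|)^T$. Writing $\varphi(u)-\varphi(0)=\int_0^u\varphi'$ and applying Fubini's theorem, which the same bound justifies, we obtain

$$\int\big(\varphi(u)-\varphi(0)\big)K(u)\,du=\int\varphi'(v)Q(v)\,dv.\tag{13}$$

The choice $\varphi(u)=u^{j+1}$ gives the vanishing moments. If $T\ge1$, then $|Q(v)|\le(1+|v|)^{-2}\int(1+|u|)^2|K(u)|\,du$, whence $\|Q\|_{2,1}<\infty$.

Finally, for $f\in\mathcal F_{BL}$ take $\varphi(u)=f(X_i+hu)$ in (13) and average over $i$:

$$\big(P_n^K(h)-P_n\big)f=\frac hn\sum_{i=1}^n\int f'(X_i+hv)Q(v)\,dv=h\int f'(y)\,P_n*Q_h(y)\,dy.$$

Since $|f'|\le1$ almost everywhere and $\|P_n*Q_h\|_1\le\|Q\|_1$, the last assertion follows. □

### 2.4. Appendix: The Donsker Property of $\mathcal F_{BL}$

We show that $\sqrt n(P_n-P)\rightsquigarrow G_P$ for $P\in\mathcal P(\gamma,H)$, a fact that [7] quotes from [9]. We use the classical central limit theorem in a separable Hilbert space ([15], Section 1.8): if $\xi_j$ are i.i.d. with $E\|\xi_1\|^2<\infty$, then $S_n=n^{-1/2}\sum_{j\le n}(\xi_j-E\xi_j)$ converges in law to a centered Gaussian variable $S$ with the covariance of $\xi_1$.

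Take the Hilbert space with norm $\|\cdot\|_{2,\gamma}$, and let $\xi_j=J(\cdot-X_j)$ with $J(u)=e^{-u}1_{\{u>0\}}$. By (3), $E\|\xi_1\|_{2,\gamma}^2\le H\|J\|_{2,\gamma}^2<\infty$. Define a linear map $\Phi$ from this space into $\ell^\infty(\mathcal F_{BL})$ by

$$\Phi(\psi)(f)=\int(f-f')\,\psi .$$

It is continuous by (3), because $|f-f'|\le1$ almost everywhere. Furthermore,

$$\Phi(\xi_j)(f)=-\int_{X_j}^\infty\frac{d}{dy}\big(f(y)e^{X_j-y}\big)\,dy=f(X_j).$$

Hence $\sqrt n(P_n-P)=\Phi(S_n)\rightsquigarrow\Phi(S)$ by the continuous mapping theorem. The limit is tight, centered and Gaussian, with covariance $P(fg)-Pf\,Pg$, so it is $G_P$. Like every tight Gaussian variable in $\ell^\infty(\mathcal F_{BL})$, it has almost all its paths uniformly continuous for the covariance metric ([15], Example 1.5.10). □

## REFERENCES

1. P. J. Bickel and Y. Ritov, "Nonparametric Estimators which Can Be 'Plugged-In'", Ann. Statist. **31**, 1033–1053 (2003).
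2. J. Bretagnolle and C. Huber, "Estimation des densités: risque minimax", Z. Wahrsch. Verw. Gebiete **47**, 119–137 (1979).
3. L. Devroye, "An Application of the Efron–Stein Inequality in Density Estimation", Ann. Statist. **15**, 1317–1320 (1987).
4. L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation* (Springer, New York, 2001).
5. E. Giné, "Invariant Tests for Uniformity on Compact Riemannian Manifolds Based on Sobolev Norms", Ann. Statist. **3**, 1243–1266 (1975).
6. E. Giné and D. M. Mason, "On Local U-Statistic Processes and the Estimation of Densities of Functions of Several Sample Variables", Ann. Statist. **35**, 1105–1145 (2007).
7. E. Giné and R. Nickl, "Adaptation on the Space of Finite Signed Measures", Math. Methods Statist. **17**, 113–122 (2008).
8. E. Giné and R. Nickl, "An Exponential Inequality for the Distribution Function of the Kernel Density Estimator, with Applications to Adaptive Estimation", Probab. Theory Related Fields **143**, 569–596 (2009).
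9. E. Giné and J. Zinn, "Empirical Processes Indexed by Lipschitz Functions", Ann. Probab. **14**, 1329–1338 (1986).
10. A. Goldenshluger and O. Lepski, "Bandwidth Selection in Kernel Density Estimation: Oracle Inequalities and Adaptive Minimax Optimality", Ann. Statist. **39**, 1608–1632 (2011).
11. O. V. Lepski, "Asymptotically Minimax Adaptive Estimation. I. Upper Bounds. Optimally Adaptive Estimates", Theory Probab. Appl. **36**, 682–697 (1991).
12. D. J. Marcus, "Relationships between Donsker Classes and Sobolev Spaces", Z. Wahrsch. Verw. Gebiete **69**, 323–330 (1985).
13. C. Scricciolo, "Adaptive Minimax Multivariate $L^1$-Deconvolution: Harmonic-Mean Rates under Noise Filtering, and a 1-Wasserstein Equivalence", arXiv:2610.11760 (2026).
14. B. Sriperumbudur, "On the Optimal Estimation of Probability Measures in Weak and Strong Topologies", Bernoulli **22**, 1839–1893 (2016).
15. A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes* (Springer, New York, 1996).
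16. V. V. Yurinskii, "Exponential Bounds for Large Deviations", Theory Probab. Appl. **19**, 154–155 (1974).
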